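# Nearly optimal nested classical iterative methods for Stieltjes matrices

Claude

*Autonomous unpublished manuscript*

**Summary.** A nested iterative method is specified by its splittings, its number of levels and its numbers of inner iterations. We ask how these should be chosen to minimize the number of multiplications per digit of accuracy, asymptotically. The comparison is with all relaxation schemes: methods which multiply iterates by single entries of the Jacobi matrix in any order and reuse old products at will, without extrapolating. For every irreducible Stieltjes matrix of order $n$, we show that the least work of such a scheme lies between $\Omega/(c_0\sqrt{\log n})$ and $4\Omega$, where $\Omega$ is the value of an explicit convex program and $c_0$ is an absolute constant. The upper bound is achieved by a stationary nested method with two inner iterations at each level. The factor $\sqrt{\log n}$ in the lower bound cannot be reduced in order, and symmetry cannot be dropped. For a class of dense Stieltjes matrices with algebraically decaying entries, we also find the exact exponent of the least work for each fixed number of levels. Every additional level lowers this exponent.

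*Subject classifications:* AMS(MOS): 65F10, 65Y20, 15B48; CR: G1.3.

## 1 Introduction

Our subject is the cost of solving

$$Ax=b \tag{1}$$

by classical iterations, where $A$ is an irreducible nonsingular M-matrix of order $n\ge2$ with $m$ nonzero off-diagonal entries. Let $D$ be the diagonal of $A$, and put $N=D-A$, $B=D^{-1}N$ and $\hat b=D^{-1}b$. Then (1) becomes

$$x=\hat b+Bx,\qquad B\ge0,\quad \rho(B)<1. \tag{2}$$

A classical method evaluates part of $Bx$ at the current iterate and solves the system that remains. In a two-stage method that system is treated in the same way, and in a nested method the construction continues through several levels. The simplest instance uses a decomposition $B=B_1+\dots+B_d$ into nonnegative matrices with disjoint supports, and inner iteration counts $p_1,\dots,p_{d-1}$.

**Algorithm 1.1 (Stationary Nested Iteration).**

```
repeat step(1, b̂), where step(l, g) is
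    g' = g + B_l x
    if l = d then x = g'
    else do step(l+1, g') p_l times
```

Nichols [12] proved that two-stage methods converge when enough inner iterations are taken. Lanzkron, Rose and Szyld [10] gave conditions under which nested methods converge for all counts, including counts that vary with the step and the block. They showed that the spectral radius does not grow with the count, and presented this as a beginning toward choosing the count optimally. They also pointed to chaotic relaxation, in the sense of [2, 4], as the next class to be treated. Frommer and Szyld extended the convergence theory to H-matrices and to asynchronous methods [6, 7].

These results do not weigh convergence against cost, and so they leave three questions. How should the splittings and counts be chosen? How much can be gained by giving up the rigid pattern of Algorithm 1.1? Is there ever a reason to use more than two levels?

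We call the asymptotic number of multiplications needed to divide the error by $e$ the *work* of a method. Let $W(A)$ be the infimum of the work over all *relaxation schemes* (Definition 2.1). Such a scheme may treat each entry of $B$ separately, in an order that is irregular or depends on the data. Let $E$ be the set of ordered pairs $uv$ with $B_{uv}>0$. For positive numbers $\tau_{uv}$, let $B(\tau)$ have the entries $B_{uv}\exp(\tau_{uv})$, and define

$$\Omega(A)=\min\Big\{\sum_{uv\in E}\frac1{\tau_{uv}}\ :\ \rho(B(\tau))\le1\Big\}. \tag{3}$$

This is a convex program. Up to an additive term of at most $m/2$, its value is

$$\Psi(A)=\inf_{y>0,\ Ay>0}\ \sum_u\frac{\big(\sum_v\sqrt{N_{uv}y_v}\big)^2}{(Ay)_u}. \tag{4}$$

Our main result is that, when $A$ is symmetric,

$$\frac{\Omega(A)}{c_0\sqrt{\log n}}\ \le\ W(A)\ \le\ 4\,\Omega(A), \tag{5}$$

with an absolute, though large, constant $c_0$; see Theorems 3.2 and 6.1. The upper bound is achieved by Algorithm 1.1 with all $p_l=2$ and $\lceil\log_2m\rceil$ levels. Thus no dynamic, overlapping, greedy or chaotic relaxation scheme improves on this stationary method by more than a factor $O(\sqrt{\log n})$, whatever the condition number. There are matrices for which a nested block Gauss-Seidel method attains the order of the left side of (5); see Theorem 7.1.

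The number of levels matters much more. Suppose that $A$ is symmetric, that the $j$th largest off-diagonal modulus in each row is of order $j^{-1-\gamma}$, and that the row sums are of order $n^{-\gamma}$. We show in Theorem 8.1 that the least work with a fixed number $d$ of levels is of order

$$n^{\,1+\gamma+1/(1+\gamma+\dots+\gamma^{d-1})}.$$

For $\gamma=1/2$, point relaxation needs work of order $n^{5/2}$ and two-stage methods need $n^{13/6}$. With logarithmically many levels the work is $O(n^2)$, that of a bounded number of matrix-vector products.

The closest earlier result we know is the EdgePush algorithm of Wang et al. [17] for PageRank. It treats entries separately, and its cost is bounded above by sums of square roots like those in (4). Evaluating weak couplings less often is also the idea behind multiple time stepping [15]. Upper bounds for greedy and randomized relaxation are found in [1, 8], and [1] uses a Dirichlet energy, as we do. Frisk et al. [5] prove worst-case lower bounds for entrywise schedules over stable semirings. The principal novelty here is a lower bound that holds for each irreducible Stieltjes matrix and every schedule.

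Our lower bounds do not cover overrelaxation, Krylov or multigrid acceleration, or inner solvers that create new entries, such as incomplete factorizations. The one-time cost of choosing the splittings is not counted.

Sect. 2 contains the definitions and Sect. 3 the upper bound. In Sect. 4 we compare an arbitrary scheme with an additive process, whose paths are studied in Sect. 5. The lower bound follows in Sect. 6 and its sharpness in Sect. 7. Sect. 8 treats the number of levels.

## 2 Preliminaries

Throughout, $A$ is as in Sect. 1 and $x^*=A^{-1}b$. If $A$ is symmetric it is called a Stieltjes matrix. For the Perron-Frobenius theory we refer to [16]. Inequalities, products and powers of vectors are componentwise, $\mathbf1$ is the vector of ones, and $\sum_{uv}$ runs over $E$.

**Definition 2.1.** A *relaxation scheme* holds a collection of *approximations* for each index $u$ and a collection of *products* for each $uv\in E$. At the start it holds only the components of a vector $x_0$. It enlarges the collections by any sequence of the following operations.

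1. *Multiplication for $uv$:* form the product $B_{uv}\xi$, where $\xi$ is any approximation held for $v$.
2. *Update of $u$:* form an approximation for $u$ by adding to $\hat b_u$ one held product for each $uv\in E$.
3. *Averaging:* form a convex combination of members of one collection.

Only multiplications are charged. The iterate $x^{[k]}$ after $k$ multiplications is a vector of approximations held at that time. The *work* of the scheme is

$$\sup_{x_0}\ \limsup_{k\to\infty}\ \frac{k}{-\log\|x^{[k]}-x^*\|_\infty},$$

or $\infty$ if convergence can fail. The infimum of the work over all schemes is $W(A)$.

A stationary method with iteration matrix $T$ and $k$ multiplications per step has work $k/(-\log\rho(T))$. The definition allows arbitrary delays, underrelaxation, and the weighted averages used in multisplittings.

**Definition 2.2.** Let $U$ be a set of indices and let $0\le C\le B$ vanish outside $U\times U$. A *call* for $(U,C)$ acts on the current iterate for the system $x=g+Cx$ on $U$. If $C=0$, it sets $x=g$ on $U$ and has depth $0$. Otherwise, a call of depth at most $d$ is a finite sequence of *steps*. Each step does the following.

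1. It chooses $U'\subseteq U$ and $0\le C'\le C$ vanishing outside $U'\times U'$.
2. It computes $g'=g+(C-C')\tilde x$ on $U'$, where $\tilde x$ consists of current or earlier values. This costs one multiplication for each nonzero entry of $C-C'$ in the rows $U'$.
3. It makes a call of depth at most $d-1$ for $(U',C')$ with right side $g'$.

A *nested iteration with at most $d$ levels* is an infinite sequence of such steps for (2). The infimum of the work of these iterations is $W_d(A)$.

One level already includes the Jacobi method and point relaxation in any order. More levels give Algorithm 1.1, iterative block Gauss-Seidel, and their dynamic and overlapping variants. An entry divided among several levels yields a convex combination of products. Hence nested iterations are relaxation schemes, and $W(A)\le W_d(A)$.

We call $\tau$ *admissible* if it is positive on $E$ and $\rho(B(\tau))\le1$. By Kingman's theorem [9], $\log\rho(B(\tau))$ is convex in $\tau$, so the admissible set is convex. It is bounded, because each $uv\in E$ lies on a cycle and the product of the entries of $B(\tau)$ along a cycle is at most $1$. The objective in (3) tends to infinity when some $\tau_{uv}\to0$, so the minimum is attained.

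**Lemma 2.3.** (a) $\Psi(A)\le\Omega(A)\le\Psi(A)+m/2$.

(b) *If $A$ is symmetric, then (3) has a symmetric minimizer $\tau$, and there is $y>0$ such that $B(\tau)y=y$ and*

$$q_{uv}:=y_uN_{uv}\exp(\tau_{uv})\,y_v=\frac1{\Omega(A)\,\tau_{uv}^2},\qquad uv\in E. \tag{6}$$

*Proof.* (a) Let $\tau$ be admissible and let $y$ be the Perron vector of $B(\tau)$. Then $(Ay)_u\ge\sum_vN_{uv}\tau_{uv}y_v>0$. By the Cauchy-Schwarz inequality, the $u$th term of (4) is at most $\sum_v1/\tau_{uv}$. Conversely, given $y$ as in (4), put

$$\tau_{uv}=\log(1+\sigma_{uv}),\qquad \sigma_{uv}=\frac{(Ay)_u}{\sqrt{N_{uv}y_v}\,\sum_w\sqrt{N_{uw}y_w}}. \tag{7}$$

Then $B(\tau)y=y$ and $1/\tau_{uv}\le1/\sigma_{uv}+1/2$. Summation gives the second inequality.

(b) The matrix $B(\tau)$ is similar to $D^{1/2}B(\tau)D^{-1/2}$, which is transposed when $\tau$ is transposed. By convexity, the average of a minimizer and its transpose is a minimizer. At this point $\rho(B(\tau))=1$, since otherwise $\tau$ could be increased. Let $y$ be the Perron vector. The Perron root is simple, and its derivative with respect to $\tau_{uv}$ is $q_{uv}/(y^TDy)>0$. By the Lagrange condition, $q_{uv}\tau_{uv}^2$ is constant on $E$. Scaling $y$ gives (6). $\square$

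## 3 Construction of nested iterations

In this section symmetry is not needed. We read $\tau_{uv}$ as the time for which a product may be reused. In Algorithm 1.1, let $P_l=p_l\cdots p_{d-1}$, with $P_d=1$, and let $m_l$ be the number of nonzero entries of $B_l$.

**Lemma 3.1.** *If $h>0$, $y>0$ and $\sum_l\exp(hP_l)B_ly\le y$, then Algorithm 1.1 has work at most $\sum_lm_l/(hP_l)$.*

*Proof.* Let $\varepsilon_t$ be the error after $t$ innermost steps. Then

$$\varepsilon_{t+1}=\sum_lB_l\,\varepsilon_{t_l},\qquad t_l=P_l\lfloor t/P_l\rfloor\ge t+1-P_l.$$

If $|\varepsilon_0|\le\kappa y$, induction gives $|\varepsilon_t|\le\kappa\exp(-ht)y$. An outermost step contains $P_1$ innermost steps and costs $\sum_lm_lP_1/P_l$ multiplications. $\square$

**Theorem 3.2.** *Let $A$ be an irreducible nonsingular M-matrix, and let $p\ge2$ and $d\ge1$ be integers with $p^d\ge m$. There is a decomposition of $B$ for which Algorithm 1.1, with $d$ levels and all $p_l=p$, has work at most $2p\,\Omega(A)$. In particular, $W(A)\le4\,\Omega(A)$.*

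*Proof.* Let $\tau$ minimize (3) and put $h=\min\tau_{uv}$, so that $1/h\le\Omega(A)$. Here $P_l=p^{d-l}$. Assign the entry $uv$ to $B_l$, where $l$ is the least index with $hP_l\le\tau_{uv}$. Lemma 3.1 applies with the Perron vector of $B(\tau)$. An entry with $l>1$ has $hP_l>\tau_{uv}/p$, so these entries contribute at most $p\,\Omega(A)$. Those with $l=1$ contribute at most $m/(hp^{d-1})\le p\,\Omega(A)$. $\square$

All the splittings used are convergent and regular, as required in [10]. Any admissible $\tau$ may replace the minimizer, with $\sum1/\tau_{uv}$ in place of $\Omega(A)$. If $A$ has positive row sums, (7) with $y=\mathbf1$ is an explicit choice.

## 4 Comparison theorem

We now bound the error of an arbitrary scheme from below, using a diagonal scaling and Jensen's inequality. Suppose that $y>0$, that $\tau$ is positive on $E$, and that $q$ is a symmetric array, positive on $E$ and zero elsewhere, such that

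$$Q_{uv}:=\frac{B_{uv}\exp(\tau_{uv})\,y_v}{y_u}=\frac{q_{uv}}{\sum_wq_{uw}}. \tag{8}$$

Lemma 2.3(b) supplies one such triple. To a run of a scheme we attach numbers $z_{uv}$ and $\eta_u$, all initially zero.

- At each multiplication for $uv$ we set $z_{uv}:=\eta_v+\tau_{uv}$.
- At each update of $u$, and at any other moments we choose, we set $\eta_u:=\sum_vQ_{uv}z_{uv}$.

**Theorem 4.1 (Comparison Theorem).** *The numbers $z_{uv}$ and $\eta_u$ never decrease, and*

$$r_{uv}:=\eta_v+\tau_{uv}-z_{uv}\ge0,\qquad \eta_u\le\sum_vQ_{uv}z_{uv}. \tag{9}$$

*If $x_0-x^*\ge\kappa y$ with $\kappa>0$, then every approximation held for $u$ exceeds $x_u^*$ by at least $\kappa y_u\exp(-\eta_u)$.*

*Proof.* The inequalities (9) hold initially. Each assignment raises one variable to its upper bound in (9), and can only raise the bounds for the other variables. This proves the first assertion.

We prove the second by induction, together with the statement that every product held for $uv$ exceeds $B_{uv}x_v^*$ by at least $\kappa y_uQ_{uv}\exp(-z_{uv})$. Both bounds survive averaging and increases of $z$ and $\eta$. A new product has excess at least

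$$\kappa B_{uv}y_v\exp(-\eta_v)=\kappa y_uQ_{uv}\exp(-z_{uv}).$$

An update has excess at least $\kappa y_u\sum_vQ_{uv}\exp(-z_{uv})$. Since $Q$ is stochastic, this is at least $\kappa y_u\exp(-\eta_u)$. $\square$

It remains to bound the growth of $\eta$. Define

$$\mu_u=\sum_vq_{uv}\tau_{uv},\qquad \langle\xi,\chi\rangle=\sum_u\mu_u\xi_u\chi_u,\qquad (L\xi)_u=\frac1{\mu_u}\sum_vq_{uv}(\xi_u-\xi_v).$$

The matrix $L$ is self-adjoint for this inner product, its null space consists of the constant vectors, and

$$\langle\xi,L\chi\rangle=\tfrac12\sum_{uv}q_{uv}(\xi_u-\xi_v)(\chi_u-\chi_v).$$

By (9),

$$\mu_u(\mathbf1-L\eta)_u\ \ge\ \sum_vq_{uv}r_{uv}\ \ge\ 0. \tag{10}$$

We shall use the energy $\mathcal E(\xi)=\langle\xi,\mathbf1\rangle-\frac12\langle\xi,L\xi\rangle$, which is at most $\langle\xi,\mathbf1\rangle$.

## 5 Monotone paths

In this section and the next, $A$ is symmetric and $y,\tau,q$ are those of Lemma 2.3(b). Thus $\sum_u\mu_u=\sum_{uv}q_{uv}\tau_{uv}=1$.

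A *monotone path* is a nondecreasing Lipschitz map $\zeta:[0,k]\to\mathbb R^n$ with $\zeta(0)=0$ whose *residual* $\theta=\mathbf1-L\zeta$ is nonnegative. Its *height* is $H=\langle\zeta(k),\mathbf1\rangle$. We write $O(1)$ for quantities bounded independently of the path and of $k$; the bound may depend on $A$ and on fixed parameters. Since $\langle\theta,\mathbf1\rangle=1$, the vector $L\zeta$ is bounded. Hence $\zeta_u(k)=H+O(1)$ for each $u$. By self-adjointness,

$$\int_0^k\langle\theta,d\zeta\rangle=\mathcal E(\zeta(k))\le H. \tag{11}$$

A scheme can save multiplications for $uv$ by advancing $v$ for a long time while $u$ stands still. The purpose of this section is Lemma 5.4, which limits how often this can happen.

We first make the residual bounded. The construction is the divisible sandpile of [11]. Ouyang, Spector and Stockdale [13] use it similarly, in place of a Calderón-Zygmund decomposition. We write $\operatorname{Var}$ for total variation.

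**Lemma 5.1.** *Let $\eta$ be a monotone path of height $H$, and let $K>1$. There is a monotone path $\zeta$ of height $H+O(1)$, with residual at most $K$, such that*

$$\sum_u\mu_u\operatorname{Var}(\zeta_u-\eta_u)\le 2H/K+O(1).$$

*Proof.* For a vector $\xi$, consider all $\chi\ge\xi$ with $\mathbf1-L\chi\le K\mathbf1$. This set is closed and contains $(\max_u\xi_u)\mathbf1$. It is stable under componentwise minima, since the off-diagonal entries of $L$ are nonpositive. It therefore has a least element $F(\xi)$. The map $F$ preserves order and commutes with the addition of constant vectors, so it is nonexpansive in the maximum norm. Also $F(0)=0$.

Put $\zeta(t)=F(\eta(t))$ and $\theta=\mathbf1-L\zeta$. Where $\zeta_u>\eta_u$ we have $\theta_u=K$, since otherwise $\zeta_u$ could be lowered. Where $\zeta_u=\eta_u$ we have $\theta_u\ge(\mathbf1-L\eta)_u\ge0$. Thus $\zeta$ is a monotone path. Its height is $H+O(1)$, because $\eta\le\zeta\le(\max_u\eta_u)\mathbf1$.

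Let $X_u=\{t:\zeta_u(t)>\eta_u(t)\}$. By (11),

$$K\sum_u\mu_u\int_{X_u}d\zeta_u\le H+O(1).$$

The derivative of $\zeta_u-\eta_u$ vanishes almost everywhere outside $X_u$, and on $X_u$ it is at most that of $\zeta_u$. The positive variation is therefore at most $\int_{X_u}d\zeta_u$. The negative variation is no larger, since the function starts at zero and is nonnegative. $\square$

Next we smooth the path. For $s\ge0$ the matrix $R_s=(I+sL)^{-1}$ is stochastic. Put

$$\zeta^s=R_s\zeta,\qquad\theta^s=R_s\theta,\qquad g^s=R_s^2\theta.$$

From $\partial_sR_s=-LR_s^2$ we obtain

$$\partial_s\zeta^s=g^s-\mathbf1,\qquad s\,\partial_s\theta^s=g^s-\theta^s,\qquad\partial_s(sR_s)=R_s^2\ge0, \tag{12}$$

and directly from the definitions,

$$\zeta=(I+sL)\zeta^s=\zeta^s+s(\mathbf1-\theta^s). \tag{13}$$

The next lemma is a square function estimate in the spirit of [14]. Its special feature is that the integration is against the increments of the path itself, which the scheme controls.

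**Lemma 5.2.** *If a monotone path $\zeta$ has height $H$ and residual at most $K$, then for every $\bar s>0$,*

$$\sum_{uv}q_{uv}\int_0^{\bar s}\int_0^k(g_u^s-g_v^s)^2\,d\zeta_u^s\,ds\ \le\ KH+\frac{K^3\bar s}3.$$

*Proof.* Let $\Phi(s)=\int_0^k\langle(\theta^s)^2,d\zeta\rangle\ge0$. By (11), $\Phi(0)\le KH$. Write $g=g^s$. By (12) and $d\zeta\ge0$,

$$-s\Phi'(s)=2\int\langle\theta^s(\theta^s-g),d\zeta\rangle\ge\int\langle(\theta^s)^2,d\zeta\rangle-\int\langle g^2,d\zeta\rangle.$$

We use the second form of (13) in the first integral on the right, and the first form in the second. Since $0\le\theta^s\le K\mathbf1$,

$$\int\langle(\theta^s)^2,d\zeta\rangle=\int\langle(\theta^s)^2,d\zeta^s\rangle-\frac s3\Big[\langle(\theta^s)^3,\mathbf1\rangle\Big]_{t=0}^{t=k}\ge\int\langle(\theta^s)^2,d\zeta^s\rangle-\frac{sK^3}3,$$

$$\int\langle g^2,d\zeta\rangle=\int\langle g^2+sL(g^2),d\zeta^s\rangle.$$

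Now $(\theta^s)^2=(g+sLg)^2\ge g^2+2s\,gLg$ and $d\zeta^s\ge0$. Therefore

$$-\Phi'(s)\ge\int\langle2gLg-L(g^2),d\zeta^s\rangle-\frac{K^3}3.$$

Finally, $\mu_u\big(2gLg-L(g^2)\big)_u=\sum_vq_{uv}(g_u-g_v)^2$. Integration over $0<s\le\bar s$ gives the result. $\square$

The order of the matrix enters only through the following entropy estimate, of a kind familiar for random walks; see, e.g., [3].

**Lemma 5.3.** *Let $\Delta_{uv}(s)$ be the $\ell^1$ distance between rows $u$ and $v$ of $R_s$. Then*

$$\sum_{uv}q_{uv}\int_0^\infty\Delta_{uv}(s)^2\,ds\le2\pi\log n.$$

*Proof.* The matrix $G_s=\exp(-sL)$ is stochastic, and positive for $s>0$. Let $\tilde\Delta_{uv}(s)$ be the corresponding distance for $G_s$. The mean entropy $-\sum_{u,w}\mu_uG_s(u,w)\log G_s(u,w)$ lies in $[0,\log n]$. Its derivative is

$$\frac12\sum_{uv}q_{uv}\sum_w\big(G_s(u,w)-G_s(v,w)\big)\log\frac{G_s(u,w)}{G_s(v,w)}\ \ge\ \frac12\sum_{uv}q_{uv}\tilde\Delta_{uv}(s)^2.$$

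Here we applied Pinsker's inequality, $\sum a_w\log(a_w/a'_w)\ge\frac12\|a-a'\|_1^2$ for probability vectors, in both directions. Thus $\sum q_{uv}\int_0^\infty\tilde\Delta_{uv}^2\,ds\le2\log n$. Since $R_s=\int_0^\infty e^{-a}G_{as}\,da$ and $\int_0^\infty e^{-a}a^{-1/2}da=\sqrt\pi$, Minkowski's inequality completes the proof. $\square$

**Lemma 5.4.** *Let $\zeta$ be a monotone path of height $H$ with residual at most $K$, and let $\lambda,S>0$. Suppose that for each $uv\in E$ there are $\nu_{uv}$ nonoverlapping intervals on each of which $\zeta_u-\zeta_v$ has oscillation at least $\lambda\tau_{uv}$. Then*

$$\lambda\sum_{uv}q_{uv}\tau_{uv}^2\nu_{uv}\le\Big(2\sqrt{\frac{2\pi\log n}S}+\frac{2^{16}KS}{\lambda^2}\Big)H+O(1).$$

*Proof.* For each $uv$ choose $\sigma_{uv}\in(0,S\tau_{uv}]$ with

$$\Delta_{uv}(\sigma_{uv})^2\le\frac1{S\tau_{uv}}\int_0^\infty\Delta_{uv}(s)^2\,ds.$$

Since $\sum q_{uv}\tau_{uv}=1$, Lemma 5.3 and the Cauchy-Schwarz inequality give

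$$\sum_{uv}q_{uv}\tau_{uv}\Delta_{uv}(\sigma_{uv})\le\sqrt{2\pi\log n/S}. \tag{14}$$

Fix $uv$ and write $\delta=\lambda\tau_{uv}$, $\sigma=\sigma_{uv}$ and $f_s=\zeta_u^s-\zeta_v^s$. Each of its intervals contributes $q_{uv}\tau_{uv}\delta$ to the sum to be bounded. There are two kinds of intervals.

*Part 1: intervals on which $f_\sigma$ has oscillation at least $\delta/2$.* Every component of $\zeta$ has variation $H+O(1)$, so

$$\operatorname{Var}f_\sigma\le\Delta_{uv}(\sigma)\,(H+O(1)).$$

There are at most $2\operatorname{Var}f_\sigma/\delta$ such intervals. By (14), they account for the first term of the bound.

*Part 2: the other intervals.* Let $J$ be one of them. The oscillation of $f_{2^{-j}\sigma}$ on $J$ is below $\delta/2$ for $j=0$, and its limit as $j\to\infty$ is at least $\delta$. The numbers $\delta_j=2^{-j/3}\delta/8$, $j\ge1$, have sum below $\delta/2$. Hence there is $j\ge1$ such that, with $a=2^{-j}\sigma$, the interval $f_a(J)$ is longer than $f_{2a}(J)$ by at least $\delta_j$.

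The points of $f_a(J)$ at distance at least $\delta_j/4$ from $f_{2a}(J)$ have measure at least $\delta_j/2$. Therefore

$$\int_J(f_a-f_{2a})^2\,|df_a|\ge\frac{\delta_j^3}{32}=\frac{a\,\delta^3}{2^{14}\sigma}.$$

By the first identity in (12),

$$(f_a-f_{2a})^2\le a\int_a^{2a}(g_u^s-g_v^s)^2\,ds.$$

By the last, $R_a\le2R_s$ for $a\le s\le2a$, so that $|df_a|\le2(d\zeta_u^s+d\zeta_v^s)$. Put $\bar s=S\max_E\tau$. Since $2a\le\sigma\le S\tau_{uv}$, these inequalities yield

$$q_{uv}\tau_{uv}\delta\le\frac{2^{15}S}{\lambda^2}\,q_{uv}\int_0^{\bar s}\int_J(g_u^s-g_v^s)^2\,(d\zeta_u^s+d\zeta_v^s)\,ds.$$

Sum over $J$ and $uv$. The symmetry of $q$ and Lemma 5.2 give the second term of the bound. $\square$

## 6 Dynamic and chaotic iterations

We can now prove the lower bound in (5). It holds for each run separately, so it is unaffected by any adaptive or random choices the scheme makes.

**Theorem 6.1.** *Let $A$ be an irreducible Stieltjes matrix of order $n\ge2$, and let $x_0-x^*>0$. There is $c>0$, depending only on $A$ and $x_0-x^*$, such that every relaxation scheme satisfies*

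$$\|x^{[k]}-x^*\|_\infty\ge c\,\exp\Big(-\frac{c_0\sqrt{\log n}}{\Omega(A)}\,k\Big),\qquad k\ge0,$$

*with $c_0=2^{27}$. Consequently $W(A)\ge\Omega(A)/(c_0\sqrt{\log n})$.*

*Proof.* In the process of Sect. 4, reset $\eta_u$ immediately after each multiplication for $uv$. The other resets then have no effect. For $t=0,\dots,k$, let $z(t)$ and $\eta(t)$ be the values after $t$ multiplications, and interpolate linearly. The inequalities (9) and (10) persist, so $\eta$ is a monotone path. Let $H$ be its height. By (10) and (11),

$$\sum_{uv}q_{uv}\int_0^kr_{uv}\,d\eta_u\le H. \tag{15}$$

Set

$$K=2^8,\qquad S=2^{16}\log n,\qquad\lambda=2^{23}\sqrt{\log n}.$$

Let $\zeta$ be the path of Lemma 5.1, and put $V_u=\operatorname{Var}(\zeta_u-\eta_u)$.

Fix $uv\in E$. Let $\delta=\lambda\tau_{uv}$, and let $k_{uv}$ be the number of multiplications for $uv$. The first times at which $\eta_v$ reaches $0,6\delta,12\delta,\dots$ delimit $H/(6\delta)+O(1)$ intervals. For each of them, let $J$ be a terminal part on which $\eta_v$ increases by $3\delta$. Assign the interval to the first of the following classes that applies.

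1. *The function $z_{uv}$ is not constant on the interval.* It changes only during $k_{uv}$ unit time intervals. On each of these $\eta_v$ is constant, so none has a division point in its interior. This class has at most $k_{uv}$ members.

2. *The function $\eta_u$ increases by at least $\delta$ on $J$.* Since $z_{uv}$ is constant on the whole interval, $r_{uv}\ge3\delta$ on $J$. This class has at most $(3\delta^2)^{-1}\int_0^kr_{uv}\,d\eta_u$ members.

3. *The variations of $\zeta_u-\eta_u$ and $\zeta_v-\eta_v$ on $J$ add up to at least $\delta$.* This class has at most $(V_u+V_v)/\delta$ members.

4. *All remaining intervals.* Here $\zeta_v-\zeta_u$ increases on $J$ by at least $3\delta-\delta-\delta=\delta$, so Lemma 5.4 applies.

Multiply these counts by $q_{uv}\tau_{uv}\delta$, which equals $\lambda/\Omega(A)$ by (6), and sum over $E$. Symmetry gives $\sum q_{uv}\tau_{uv}(V_u+V_v)=2\sum\mu_uV_u$. From (15) and Lemmas 5.1 and 5.4 we obtain

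$$\frac H6\le\frac{\lambda k}{\Omega(A)}+\Big(\frac1{3\lambda}+\frac4K+2\sqrt{\frac{2\pi\log n}S}+\frac{2^{16}KS}{\lambda^2}\Big)H+O(1).$$

Each of the four terms in parentheses is below $1/48$. Hence

$$\eta_u(k)=H+O(1)\le12\lambda k/\Omega(A)+O(1).$$

Since $x_0-x^*\ge\kappa y$ for some $\kappa>0$, Theorem 4.1 completes the proof. $\square$

Together with Theorem 3.2, this gives the following.

**Corollary 6.2.** *For every irreducible Stieltjes matrix of order $n\ge2$, some stationary nested iteration with two inner iterations at each level has work at most $4c_0\sqrt{\log n}\;W(A)$.*

We have not tried to make $c_0$ small. The next example shows that Theorem 6.1 fails without symmetry.

**Example 6.3.** Let $A=I-B$, where $B$ is $\exp(-\alpha)$ times the permutation matrix of an $n$-cycle and $\alpha>0$. Then $\tau$ is admissible exactly when its mean is at most $\alpha$, so $\Omega(A)=n/\alpha$. A Gauss-Seidel sweep that follows the dependencies around the cycle costs $n$ multiplications and has spectral radius $\exp(-n\alpha)$. Thus $W(A)\le\Omega(A)/n$.

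## 7 Nested block Gauss-Seidel

We show here that the factor $\sqrt{\log n}$ in Theorem 6.1 has the correct order. The method that attains it is symmetric block Gauss-Seidel with two blocks, applied recursively.

**Theorem 7.1.** *For every $d\ge4$ there is an irreducible Stieltjes matrix of order $n=2^{d+1}$ with*

$$W(A)\le W_{d+1}(A)\le7\,\Omega(A)/\sqrt d.$$

*Proof.* Index the unknowns by $u=(u_0,\dots,u_d)\in\{0,1\}^{d+1}$. For $v\ne u$, let $j(u,v)$ be the largest $j$ with $u_j\ne v_j$. For fixed $u$, the value $j$ occurs $2^j$ times. Put

$$\epsilon=d^{-1/2},\qquad\omega_j=\epsilon2^{-j}\ \ (1\le j\le d),\qquad\omega_0=1-\sum_{j\ge1}\omega_j\ge\tfrac12.$$

Let $\Pi$ have zero diagonal and $\Pi_{uv}=2^{-j}\omega_j$ for $j=j(u,v)$. It is symmetric and stochastic. Take $A=I-\exp(-3\alpha)\Pi$, with $\alpha>0$ to be chosen small.

*Part 1: the value of $\Omega$.* For a symmetric minimizer $\tau$ we have $\mathbf1^TB(\tau)\mathbf1\le n$, and hence $\sum\Pi_{uv}\tau_{uv}\le3\alpha n$. Also $\sum\sqrt{\Pi_{uv}}\ge nd\sqrt\epsilon$. By the Cauchy-Schwarz inequality,

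$$\Omega(A)\ge\frac{n\,d^{3/2}}{3\alpha}. \tag{16}$$

*Part 2: the method.* A $j$-block is obtained by fixing $u_{j+1},\dots,u_d$. A sweep on a $0$-block is one Jacobi step on its two unknowns. For $j\ge1$, a sweep on a $j$-block visits its halves in the order $u_j=1,0,0,1$. Each visit moves the coupling with the other half to the right side, using current values, and performs one sweep on the visited half.

A sweep on a $j$-block updates each of its unknowns $2^j$ times. Its cost satisfies $k_0=2$ and $k_j=4k_{j-1}+4^{j+1}$, so $k_d=4^d(4d+2)$.

The $t$th update of $u$ uses the value of $v$ after $t_j$ updates, where $j=j(u,v)$. Here $t_0=t-1$. For $j\ge1$, the order of the visits shows that $t_j$ is a point nearest to $t$ in

$$Z_j(u)=\begin{cases}2^j\mathbb Z,&u_j=1,\\ 2^{j-1}+2^j\mathbb Z,&u_j=0.\end{cases}$$

*Part 3: its rate.* Define

$$\varphi_j^u(t)=\tfrac12\omega_j\operatorname{dist}(t,Z_j(u))^2\le\epsilon2^j/8,\qquad\psi_u(t)=t-\omega_0^{-1}\sum_{j=1}^d\varphi_j^u(t).$$

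We claim that

$$\sum_v\Pi_{uv}\big(\psi_u(t)-\psi_v(t_{j(u,v)})\big)\le\tfrac94. \tag{17}$$

Put $a_j=\omega_j(t-t_j)$. Then $a_0=\omega_0$, and $|a_j|\le\epsilon/2$ for $j\ge1$. Let $j(u,v)=i$. The differences $\varphi_j^v(t_i)-\varphi_j^u(t)$ with $1\le j\le i$ have sum at most $\epsilon2^i/4$, and there are none if $i=0$. For $j>i$ we have $t_j\in Z_j(u)=Z_j(v)$, so

$$\varphi_j^v(t_i)-\varphi_j^u(t)\le\tfrac12\omega_j\big((t_i-t_j)^2-(t-t_j)^2\big)=-a_j(t-t_i)+\tfrac12\omega_j(t-t_i)^2.$$

Now use $\sum_{j>i}\omega_j\le\epsilon2^{-i}$, and $|t-t_i|\le2^{i-1}$ for $i\ge1$. The left side of (17) is at most

$$\sum_{i=0}^da_i+\frac1{\omega_0}\Big(\frac{\epsilon^2d}4-\sum_{0\le i<j\le d}a_ia_j+\frac{\omega_0\epsilon}2+\frac{\epsilon^2d}8\Big).$$

The products with $i=0$ cancel $a_1+\dots+a_d$. The other products satisfy

$$-\sum_{1\le i<j}a_ia_j\le\tfrac12\sum_{i\ge1}a_i^2\le\epsilon^2d/8.$$

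Since $\epsilon^2d=1$, what remains is at most $\omega_0+\epsilon/2+1/(2\omega_0)\le9/4$. This proves (17).

The differences in (17) are bounded independently of $t$. For sufficiently small $\alpha$ it follows that, for all $u$ and $t$,

$$\sum_v\Pi_{uv}\exp\big(\alpha[\psi_u(t)-\psi_v(t_{j(u,v)})]\big)\le\exp(3\alpha).$$

By induction over the updates, the error of $u$ after $t$ updates is at most a constant times $\exp(-\alpha\psi_u(t))$ in modulus. As $\psi_u(t)-t$ is bounded, the work is at most $k_d/(2^d\alpha)=n(2d+1)/\alpha$. Comparison with (16) proves the theorem. $\square$

We do not know whether, for every irreducible Stieltjes matrix, some stationary nested method has work within an absolute constant factor of $W(A)$.

## 8 The number of levels

In this last section we determine $W_d(A)$, up to a factor depending on $d$ but not on $n$, for a class of dense matrices. Fix $\gamma>0$ and $a\ge1$. We consider Stieltjes matrices of order $n\ge4$ with the following properties.

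(i) In each row, the $j$th largest entry of $N$ lies between $a^{-1}j^{-1-\gamma}$ and $aj^{-1-\gamma}$, for $1\le j\le n-1$.

(ii) Each row sum of $A$ lies between $a^{-1}n^{-\gamma}$ and $an^{-\gamma}$.

For example, index the unknowns by a cube in $\mathbb Z^r$, let $N_{uv}=|u-v|^{-r(1+\gamma)}$ for $u\ne v$, and take row sums $n^{-\gamma}$. For $r\gamma<2$ this is a lattice model of a shifted fractional Laplacian of order $r\gamma$. No geometric structure is assumed below. Constants in this section depend only on $a$ and $\gamma$.

**Theorem 8.1.** *Let $A$ be a Stieltjes matrix of order $n\ge4$ satisfying* (i) *and* (ii). *Let $d\ge1$ and $\beta=1/(1+\gamma+\dots+\gamma^{d-1})$. Then*

$$c_1d^{-2}\,n^{1+\gamma+\beta}\le W_d(A)\le c_2d^2\,n^{1+\gamma+\beta}.$$

*Proof.* Define $n_d=1$ and $n_{l-1}=n^\beta n_l^\gamma$. Then $n=n_0>n_1>\dots>n_d$.

*Part 1: the upper bound.* Let $B_l$ contain the entries whose rank $j$ in their row satisfies $n_l\le j<n_{l-1}$. Then $m_l\le n\,n_{l-1}$, and the row sums of $DB_l$ are at most $c_3n_l^{-\gamma}$, where $c_3=a(1+1/\gamma)$. Let $P_l$ be the largest power of two not exceeding $n_l^\gamma$, and let $h=n^{-\gamma}/(2ac_3d)$. Since $hP_l\le1$,

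$$\sum_l\big(\exp(hP_l)-1\big)DB_l\mathbf1\le2hc_3d\,\mathbf1\le A\mathbf1.$$

Lemma 3.1 applies with $y=\mathbf1$ and $p_l=P_l/P_{l+1}$. It bounds the work by $2d\,n^{1+\beta}/h$.

*Part 2: the lower bound.* In Sect. 4 take

$$y=\mathbf1,\qquad q=N,\qquad\tau_{uv}=\log\big(D_{uu}/(N\mathbf1)_u\big).$$

Then (8) holds, and $\mu_u\le(A\mathbf1)_u\le an^{-\gamma}$. Run a nested iteration with at most $d$ levels from $x_0=x^*+\mathbf1$. This time reset $\eta_u$ only at actual updates, that is, in calls of depth $0$. Stop when $x^{[k]}$ has been formed, and let $Y=\sum_u\eta_u$.

Consider a step, possibly unfinished, which passes from $(U,C)$ to $(U',C')$. Let $w\ge0$ be the increase of $\eta$ during the step, and let $\theta=\mathbf1-L\eta$ at its end. The energy increases by

$$\langle w,\theta\rangle+\tfrac12\langle w,Lw\rangle. \tag{18}$$

If $C'_{uv}=0$, any multiplication for $uv$ in this step precedes all its updates. Hence $r_{uv}\ge w_v$ at the end. By (10), the quantity (18) is at least

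$$\sum_{uv:\,C'_{uv}=0}N_{uv}\Big(w_uw_v+\tfrac14(w_u-w_v)^2\Big)\ge\frac14\sum_us_uw_u^2,\qquad s_u:=\sum_{v:\,C'_{uv}=0}N_{uv}.$$

Formula (18) applies to any stretch of the run, so the energy never decreases. Steps of the same level are disjoint in time. Therefore

$$\sum_{\text{steps}}\sum_us_uw_u^2\le4d\,\mathcal E(\eta)\le4d\,a\,n^{-\gamma}Y. \tag{19}$$

Number the levels from the outside, and put $T_l=(2-l/d)\,n_l/8$. For a step of level $l$ and $u\in U'$, call the pair (step, $u$) *marked* if $w_u>0$, row $u$ of $C$ has more than $T_{l-1}$ nonzero entries, and row $u$ of $C'$ has at most $T_l$. Along the chain of steps leading to an update of $u$, the number of nonzero entries in row $u$ falls from $n-1>T_0$ to zero. Thus every increase of $\eta_u$ belongs to a marked pair, and

$$Y\le\sum_{\text{marked}}w_u.$$

A marked pair has paid for at least $T_{l-1}-T_l\ge n_{l-1}/(8d)$ multiplications in row $u$. Let $i\le n_l/4$ be the number of nonzero entries in row $u$ of $C'$. Then $2i+1\le n-1$, and by (i),

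$$s_u\ge a^{-1}\sum_{j=i+1}^{2i+1}j^{-1-\gamma}\ge c_4n_l^{-\gamma}=\frac{c_4n^\beta}{n_{l-1}}.$$

Different pairs pay for different multiplications, so

$$\sum_{\text{marked}}\frac1{s_u}\le\frac{8dk}{c_4n^\beta}.$$

With (19), the Cauchy-Schwarz inequality gives $Y\le(32a/c_4)\,d^2n^{-\gamma-\beta}k$. Some $\eta_u$ is at most $Y/n$. By Theorem 4.1, $\|x^{[k]}-x^*\|_\infty\ge\exp(-Y/n)$, and the lower bound follows. $\square$

The exponent $1+\gamma+\beta$ decreases strictly with $d$ and tends to $\max(2,1+\gamma)$. Logarithmically many levels reach this limit.

**Corollary 8.2.** *Under the hypotheses of Theorem 8.1, the method of Theorem 3.2 with $p=2$ and $\lceil\log_2m\rceil$ levels has work $O(n^2)$ if $\gamma<1$, $O(n^2\log^2n)$ if $\gamma=1$, and $O(n^{1+\gamma})$ if $\gamma>1$. For each fixed $d$, the ratio $W_d(A)/W(A)$ therefore grows at least like a positive power of $n$.*

*Proof.* Taking $y=\mathbf1$ in (4) gives

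$$\Psi(A)\le a^2n^{1+\gamma}\Big(\sum_{j<n}j^{-(1+\gamma)/2}\Big)^2.$$

Apply Lemma 2.3(a) and Theorems 3.2 and 8.1. $\square$
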